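# A Semismooth Lipschitz Homeomorphism of R³ with No Injective Clarke-Consistent Smoothing, with Application

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing gradient methods for a semismooth equation look for stationary points of a merit function. Such a point, if interior, solves the equation when the smoothed Jacobian is nonsingular. We construct a semismooth bijection of $R^3$, Lipschitz in both directions, for which no Clarke-consistent smoothing retains nonsingularity or injectivity. Clarke consistency means that the smoothed Jacobian at $z$ approaches the generalized Jacobian at $x$ as $z\to x$ and the smoothing parameter tends to zero. For every such smoothing and every small parameter, the Jacobian is singular somewhere, and some right-hand side gives two solutions. Moreover, some right-hand side gives either a nonisolated solution or a local minimizer of the residual that is not a solution. There are also piecewise linear examples in every dimension $n\ge3$.

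**Keywords:** Constrained semismooth equations, Smoothing function, Strong regularity, Generalized Jacobian, Topological degree

**AMS Classification** 90C30 65H10 49J52

## 1. Introduction

Our subject is the bound constrained system

$$F(x)=b,\quad x\in\Omega=\{l\le x\le u\},\tag{1}$$

where $F:R^n\to R^n$ is semismooth. Yu, Liu and Kong [17], following Tong and Zhou [15], replace $F$ by a smoothing function $G(t,x)$ and treat $t$ as a variable. Their smoothing spectral projected gradient (SSPG) method minimizes

$$\Psi_b(t,x)=\tfrac12\|\Phi_b(t,x)\|^2,\qquad \Phi_b(t,x)=(t,\;G(t,x)-b).\tag{2}$$

Their convergence theorem asserts that accumulation points are stationary. One would like to conclude that they solve (1), at least in the interior of $\Omega$. The usual argument needs $\partial_xG$ to be nonsingular.

The natural hypothesis is *strong regularity*, by which we mean that $F$ is a bijection and both $F$ and $F^{-1}$ are Lipschitz. The residual $\|F(x)-b\|$ then has no unconstrained local minimizer except the solution, and the semismooth Newton method converges locally [12, 13]. The natural requirement on $G$ is that limits of its Jacobians belong to Clarke's generalized Jacobian $\partial F$. This is the vector form of the gradient consistency used to pass to the limit in smoothing gradient methods [1, 3].

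If all matrices in $\partial F(x)$ are nonsingular, consistency gives nonsingularity near $x$ at once. That condition is stronger than Lipschitz invertibility [10]. We ask whether every strongly regular map has *some* smoothing that is both consistent and nonsingular.

The closest earlier results come from geometry. Kondo and Tanaka [9] approximate Lipschitz maps by immersions under Clarke's condition. They also note that bi-Lipschitz maps between standard and exotic spheres cannot be approximated by diffeomorphisms. That obstruction concerns differentiable structures, and its known examples begin in dimension seven. In dimensions three and four, Campbell, D'Onofrio and Vítek [2] approximate every locally finite piecewise affine homeomorphism by diffeomorphisms in Sobolev norms. They do not require the derivatives to stay near $\partial F$.

We show that this requirement changes the answer already in dimension three, and that even injectivity is lost. The cause is one linear inequality: our map has positive divergence, and consistent smoothings inherit it. The proof borrows the degree of a line field from the theory of defects in liquid crystals [11], and the replacement of tangents by secants from Hopf [8].

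Section 2 gives the definitions and the example. Section 3 proves the obstruction, and Section 4 applies it to the merit function (2). Section 5 describes the limits of the results.

## 2. Preliminaries and Example

We use Euclidean and operator norms. The closed unit ball of $R^3$ is $B$, its boundary is $S$, and $\partial F$ is the generalized Jacobian of [6].

**Definition 2.1** A locally Lipschitz map $F$ is *semismooth* at $x$ if it is directionally differentiable there and $F(x+h)-F(x)-Vh=o(\|h\|)$ for $h\to0$ and $V\in\partial F(x+h)$. It is *strongly semismooth* if the remainder is $O(\|h\|^2)$.

**Definition 2.2** (i) $G$ is a *smoothing function* of $F$ if $G(0,\cdot)=F$, $G(t,\cdot)$ is $C^1$ for $t>0$, and $G(t,z)\to F(x)$ as $t\downarrow0$, $z\to x$.

(ii) It is *regular* if $\|G(t,x)-F(x)\|=O(t)$ uniformly on compact sets.

(iii) It is *Clarke-consistent* if, for every $x$,

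$$\lim_{t\downarrow0,\;z\to x}\operatorname{dist}\big(\partial_xG(t,z),\partial F(x)\big)=0.\tag{3}$$

Parts (i) and (ii) follow [17]. Part (i) implies uniform convergence on compact sets. Convolution with a smooth, compactly supported probability density (cf. [14]) satisfies all three parts, since it averages nearby values and Jacobians.

A singular matrix in $\partial F(0)$ is not by itself an obstruction. For instance, let $y=x_1+|x_2|$ and $F(x)=(y,\,x_2+|y|)$. Replacing each $|\cdot|$ by $\sqrt{(\cdot)^2+t^2}$ gives the Jacobians

$$\begin{pmatrix}1&d_1\\ d_2&1+d_1d_2\end{pmatrix},\qquad d_1,d_2\in[-1,1].$$

They have determinant one and satisfy (3), although $\operatorname{diag}(1,0)\in\partial F(0)$.

We now define our example. Let $R(\tau)$ be the rotation through the angle $\tau$ about the $x_3$-axis, and let $D=\operatorname{diag}(2,2,-3)$. For $x\ne0$ put

$$s=\frac{x_3}{\|x\|},\qquad \tau(s)=\pi s(1+s),\qquad \mu(s)=\frac{e^{-18s^2}}{3+2\cos\tau(s)},$$

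and set

$$F_0(x)=\mu(s)\,R(\tau(s))\,Dx,\qquad F_0(0)=0.\tag{4}$$

The rotation makes one full turn between the south and north poles. The factor $\mu$ keeps the divergence positive during this turn.

**Lemma 2.1** $F_0$ is strongly regular and strongly semismooth. For $x\neq0$,

$$\det F_0'(x)=-12\mu^3<0,\qquad \operatorname{tr}F_0'(x)\ge e^{-18}/5.\tag{5}$$

Proof. The function $s$ is invariant under positive scalings and the rotations $R(\tau)$, and these rotations commute with $D$. Hence $F_0$ is bijective, with

$$F_0^{-1}(Dz)=\mu(s(z))^{-1}R(-\tau(s(z)))z.$$

Both maps are positively homogeneous and smooth away from $0$, so both are Lipschitz. Homogeneity and Euler's identity $F_0(h)=F_0'(h)h$ give strong semismoothness at $0$.

Write $J=R'(0)$. Differentiating (4), we get

$$F_0'(x)=\mu R(\tau)D\,(I+a\nabla s^T),\qquad a=\frac{\mu'}{\mu}x+\tau'Jx.\tag{6}$$

The invariances of $s$ give $a^T\nabla s=0$, and the formula for the determinant follows.

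By symmetry it suffices to compute the trace at the unit vectors $x=(r,0,s)$, where $\nabla s=(-sr,0,1-s^2)$. With $c=\cos\tau$,

$$\operatorname{tr}F_0'(x)=\mu(4c-3)-s(1-s^2)\big(\mu(3+2c)\big)'
=e^{-18s^2}\Big[\frac15-\frac{18(1-c)}{5(3+2c)}+36s^2(1-s^2)\Big].$$

Since $3+2c\ge1$, it remains to show that $1-c\le10s^2(1-s^2)$.

Put $q=s(1+s)/2\le1$. We have $|\sin\pi q|\le4|q|(1-q)$: for $q\in[0,1]$ this is the standard parabolic bound, and for $q<0$ it follows from $|\sin \pi q|\le\pi|q|$. Therefore

$$1-c=2\sin^2\pi q\le2s^2(1-s^2)^2(2+s)^2\le10s^2(1-s^2).$$

The last step uses $5-(1-s^2)(2+s)^2=(s^2+2s-1)^2+s^2$. ∎

**Lemma 2.2** For every $\varepsilon>0$ there is a continuous piecewise linear map $\hat F$ with finitely many pieces such that $\hat F(0)=0$ and $\operatorname{Lip}(\hat F-F_0)\le\varepsilon$.

Proof. Divide the surface of $[-1,1]^3$ into squares of side $h$, and cut each square along a diagonal. Let $\hat F$ be linear on the cone over each triangle and equal to $F_0$ at its vertices.

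Write these vertices as $p,\ p+hw_1,\ p+hw_2$, with $w_1,w_2$ orthonormal. The corresponding matrix $A$ satisfies $Ap=F_0'(p)p$ and $Aw_i=F_0'(p)w_i+O(h)$. The matrix $(p,w_1,w_2)$ is bounded and has determinant $\pm1$. Thus $A-F_0'(x)=O(h)$ throughout the cone, uniformly over the cones. ∎

## 3. The obstruction

Let $GL^-$ be the set of $3\times3$ matrices with negative determinant. It is homotopy equivalent to $SO(3)$. It therefore has exactly two homotopy classes of loops, and a full turn about an axis represents the nontrivial one. Put

$$\mathcal M=\{M\in GL^-:\operatorname{tr}M>0\}.$$

**Lemma 3.1** Each $M\in\mathcal M$ has exactly one negative eigenvalue. It is simple, so its eigenline $\ell(M)$ depends smoothly on $M$.

Let $M(\theta)$, $0\le\theta\le1$, be a loop in $\mathcal M$, and let $v(\theta)\in\ell(M(\theta))$ be a continuous unit vector. The loop is contractible in $GL^-$ if and only if $v(1)=v(0)$.

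Proof. The number of negative eigenvalues, counted with multiplicity, is odd. It is not three, because the trace is positive.

For $\lambda\in[0,1]$, the matrix $(1-\lambda)M+\lambda(I-2vv^T)$ has the eigenvector $v$ with a negative eigenvalue. On $R^3/\ell(M)$ its eigenvalues are $(1-\lambda)z+\lambda$, where $z\notin(-\infty,0]$ runs over the other eigenvalues of $M$. So this matrix is nonsingular, and the loop is homotopic in $GL^-$ to $I-2v(\theta)v(\theta)^T$.

The negative of the latter matrix is the half turn about $v(\theta)$, which is represented by the unit quaternion $v(\theta)$. A loop in $SO(3)$ is contractible exactly when its quaternion lift closes. ∎

By (5) and compactness, we can fix $\eta>0$ such that every matrix within $2\eta$ of $F_0'(S)$ lies in $\mathcal M$.

**Lemma 3.2** Let $M(x)$ be continuous on $S$, with $\|M(x)-F_0'(x)\|\le2\eta$. Then every continuous unit field $v(x)\in\ell(M(x))$ has degree $\pm1$ as a map $S\to S$.

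Proof. A line field on the simply connected set $S\times[0,1]$ can be oriented. Using the straight homotopy, we may therefore assume that $M=F_0'$. Then $v$ is smooth. Since $F_0$ commutes with the rotations $R(\varphi)$, continuity in $\varphi$ gives

$$v(R(\varphi)x)=R(\varphi)v(x).\tag{7}$$

At both poles $\pm e_3$ we have $F_0'=\mu(1)D$, so $v$ is vertical there. Along a meridian, $F_0'$ is thus a loop. In (6), deform $I+a\nabla s^T$ linearly to $I$ and deform $\mu$ to $1$. The loop becomes $R(\tau(s))D$, with $\tau$ running from $0$ to $2\pi$, and this is not contractible. Lemma 3.1 yields $v(-e_3)=-v(e_3)$.

Let $\varphi$ be the longitude. Contracting the area form $\omega$ of $S$ with $\partial/\partial\varphi$ gives $\pm dx_3$. By (7), it follows that $v^*\omega=\pm\,dv_3\wedge d\varphi$ away from the poles. Hence

$$\deg v=\frac1{4\pi}\int_Sv^*\omega=\pm\tfrac12\big(v_3(e_3)-v_3(-e_3)\big)=\pm1.\qquad∎$$

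The next lemma allows us to use secants in place of derivatives. A continuous map $T:(R/Z)\times(R/2\pi Z)\to R^3\setminus\{0\}$ is called *odd* if $T(\theta,\varphi+\pi)=-T(\theta,\varphi)$. Write $\xi(\varphi)=(\cos\varphi,\sin\varphi,0)^T$.

**Lemma 3.3** Let $A(\theta)$ be a loop in $GL^-$. If $A(\theta)\xi(\varphi)$ is homotopic through odd maps to a map independent of $\theta$, then $A$ is contractible.

Proof. Normalize an odd map $T$ to take values in $S$. Fill the loop $T(\cdot,0)$ with a continuous map $w$ from a disc to $S$. Then $-w$ fills $T(\cdot,\pi)$. These two caps and the restriction of $T$ to $0\le\varphi\le\pi$ form a map from a sphere to $S$. Let $P(T)$ be its degree modulo $2$.

If $w$ and another filling together form a map of degree $d$, exchanging the fillings changes the degree by $\pm d$ at each cap. So $P(T)$ is well defined. The caps extend along homotopies, so $P$ is invariant under homotopies through odd maps.

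If $T$ is independent of $\theta$, take constant caps. The resulting map factors through an interval, and $P(T)=0$.

If $A$ is not contractible, it is homotopic to a full turn about the $x_1$-axis, multiplied on the right by $\operatorname{diag}(1,1,-1)$. The associated odd map is

$$(\cos\varphi,\ \sin\varphi\cos2\pi\theta,\ \sin\varphi\sin2\pi\theta).$$

With constant caps it covers $S$ once, so $P=1$. ∎

We can now prove the basic result.

**Theorem 3.1** Let $g$ be a $C^1$ map from a neighborhood of $B$ to $R^3$ such that

$$\operatorname{tr}g'>0\ \text{ on }B,\qquad \|g'-F_0'\|\le\eta\ \text{ on }S.\tag{8}$$

Then $g'$ is singular at some point of $B$, and $g$ is not injective on $B$. In fact, $g$ is not a uniform limit on $B$ of continuous injective maps, that is, it is not weakly univalent in the sense of [7].

Proof. If $g'$ were nonsingular on $B$, it would take values in $\mathcal M$. The line field $\ell(g')$ could then be oriented on all of $B$, and its degree on $S$ would be zero. This contradicts Lemma 3.2.

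For the other assertions, suppose that continuous injective maps $H_k:B\to R^3$ converge uniformly to $g$. We derive the same contradiction in four steps.

*Step 1. We have $\det g'\le0$ on $B$.* Each $H_k$ has a constant local degree $\sigma_k=\pm1$ in the interior of $B$. Let $g'(x)$ be nonsingular at an interior point, and let $U$ be a small ball around $x$. For large $k$,

$$\operatorname{sign}\det g'(x)=\deg(H_k,U,g(x))=\sigma_k.$$

All such points therefore have the same sign. Near $S$ the sign is negative.

*Step 2. Removal of the points of rank two.* Let $Z=\{x\in B:\operatorname{rank}g'(x)\le1\}$, a compact subset of the interior of $B$. For a $3\times3$ matrix $A$ with cofactor matrix $C$,

$$\det(A-\varepsilon C)=(1+\varepsilon^2\operatorname{tr}A^TA)\det A-\varepsilon\operatorname{tr}C^TC-\varepsilon^3(\det A)^2.\tag{9}$$

This is negative for every $\varepsilon>0$ when $\det A\le0$ and $\operatorname{rank}A\ge2$.

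Put $M=g'-\varepsilon\operatorname{cof}g'$, with $\varepsilon>0$ so small that $\operatorname{tr}M>0$ on $B$ and $\|M-F_0'\|\le2\eta$ on $S$. Then $M\in\mathcal M$ on $B\setminus Z$.

*Step 3. The line field $\ell(M)$ can be oriented on the component $W$ of $B\setminus Z$ that contains $S$.* The matrix $g'$ is nonsingular on a collar of $S$. So it suffices to consider loops $\gamma:[0,1]\to W$ that lie in the interior of $B$ and are based in this collar. By Lemma 3.1, we must show that $M\circ\gamma$ is contractible in $GL^-$.

The parameters at which $g'(\gamma(\theta))$ is singular form a compact subset of $(0,1)$, and the rank there is two. Cover this set by finitely many disjoint closed subintervals of $(0,1)$ on which the least singular value is simple. On each of them choose a continuous unit right singular vector $\nu(\theta)$ for that value. Extend $\nu$ to a loop in $S$. Then $g'(\gamma(\theta))$ is injective on $\nu(\theta)^\perp$ for every $\theta$.

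Choose a loop $E(\theta)$ in $SO(3)$ with third column $\nu(\theta)$. Replacing it by $E(\theta)R(2\pi\theta)$ if necessary, we may assume that it is contractible. Put $e=E(\theta)\xi(\varphi)$.

The odd map $M(\gamma)e$ is homotopic through odd maps to $g'(\gamma)e$. Indeed, let $\varepsilon$ decrease to zero, and use (9) for $\varepsilon>0$ and the choice of $\nu$ for $\varepsilon=0$. For small $\rho>0$ and then large $k$, a straight homotopy through odd maps joins $g'(\gamma)e$ to the secant map

$$\frac{H_k(\gamma+\rho e)-H_k(\gamma-\rho e)}{2\rho}.\tag{10}$$

In (10), contract $\gamma$ radially to $0$, and then contract $E$ to a constant. Since $H_k$ is injective, the expression never vanishes. It remains odd and ends independent of $\theta$. By Lemma 3.3, the loop $M(\gamma)E$ is contractible, and hence so is $M\circ\gamma$.

We obtain a continuous unit field $v\in\ell(M)$ on $W$.

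*Step 4. The set $Z$ carries no degree.* On $Z$ the matrix $M=g'$ has eigenvalues $0$, $0$ and $\operatorname{tr}g'>0$. Thus $Z$ has an open neighborhood $N$ in the interior of $B$ on which the eigenvalue of largest modulus is simple and positive. Its eigenline $p(x)$ is continuous on $N$ and differs from $\ell(M(x))$ on $N\setminus Z$.

Take a smooth function $\psi$ with compact support in $N$ and $\psi=1$ on $Z$. Choose a regular value $c\in(0,1)$, and let $X$ be the component of $\{x\in B:\psi(x)\le c\}$ that contains $S$. It is a compact oriented manifold contained in $W$. Its boundary consists of $S$ and finitely many closed surfaces $\Sigma\subset N\setminus Z$, possibly none.

For each $\Sigma$, consider the oriented double cover

$$\tilde\Sigma=\{(x,a):x\in\Sigma,\ a\in p(x),\ \|a\|=1\}.$$

On $\tilde\Sigma$ we have $v(x)\ne\pm a$, so $v$ is homotopic to both $a$ and $-a$. The antipodal map of $S$ has degree $-1$. Therefore

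$$2\deg(v|_\Sigma)=\deg a=-\deg a,$$

and $\deg(v|_\Sigma)=0$. The degrees of $v$ over the components of $\partial X$ sum to zero, so $\deg(v|_S)=0$. This contradicts Lemma 3.2. ∎

To apply this to smoothing functions, let $\hat F:R^3\to R^3$ be any map such that

$$\hat F(0)=0,\qquad \operatorname{Lip}(\hat F-F_0)\le\min\Big\{\frac\eta2,\ \frac{e^{-18}}{30},\ \frac1{2\operatorname{Lip}(F_0^{-1})}\Big\}.\tag{11}$$

We may take $F_0$ itself or, by Lemma 2.2, a piecewise linear map. Both choices are strongly semismooth. For $n\ge3$ put

$$F(y,z)=(\hat F(y),z),\qquad (y,z)\in R^3\times R^{n-3}.\tag{12}$$

Since $\hat F\circ F_0^{-1}$ is the identity plus a contraction, $F$ is strongly regular.

We shall use the theorem of Chernavskii [5] and Väisälä [16]: *if a continuous map from a connected open subset of $R^n$ to $R^n$ is open and has discrete fibers, then its local indices are all positive or all negative.*

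**Theorem 3.2** Let $F$ be given by (11) and (12), and let $G$ be any Clarke-consistent smoothing function of $F$. For every $r>0$, the following hold for all sufficiently small $t>0$.

(a) $\partial_xG(t,x)$ is singular for some $x$ with $\|x\|<r$.

(b) For some $b$ with $\|F^{-1}(b)\|<r$, the equation $G(t,x)=b$ has at least two solutions with $\|x\|<r$.

(c) For some $b$ with $\|F^{-1}(b)\|<r$, the ball $\|x\|<r$ contains either a nonisolated solution of $G(t,x)=b$, or a local minimizer of $\|G(t,\cdot)-b\|^2$ with positive value.

Proof. By (5) and (11), every $V\in\partial\hat F(y)$ has $\operatorname{tr}V\ge e^{-18}/10$. If $y\ne0$, it also satisfies $\|V-F_0'(y)\|\le\eta/2$.

For $n=3$, put $g(y)=(4/r)G(t,ry/4)$. By (3), compactness and the homogeneity of $F_0$, this map satisfies (8) for small $t$.

For $n>3$, write $G=(G^1,G^2)$ according to (12). Uniformly on compact sets,

$$G^2\to z,\qquad \partial_zG^2\to I,\qquad \partial_yG^2\to0,\qquad \partial_zG^1\to0.$$

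By the contraction principle and the implicit function theorem, the equation $G^2(t,y,z)=0$ has a $C^1$ solution $z=z_t(y)$ on $\|y\|<r/2$, and $z_t\to0$ uniformly. Put

$$g(y)=(4/r)\,G^1\big(t,ry/4,z_t(ry/4)\big).$$

Then $g'$ is the Schur complement of $\partial_zG^2$ in $\partial_xG$, and it differs from $\partial_yG^1$ by $o(1)$. So (8) again holds for small $t$.

In both cases, Theorem 3.1 gives a singular point of $G(t,\cdot)$ in the ball $\|x\|\le r/2$. It also gives two distinct points of this ball with a common image $b_0$. Put $h=F^{-1}\circ G(t,\cdot)$. For small $t$ we have $\|h(x)-x\|\le r/10$ whenever $\|x\|\le r$. Hence $\|F^{-1}(b_0)\|\le3r/5$, which proves (a) and (b).

Suppose that (c) fails, and let $U=\{x:\|x\|<4r/5\}$. Then $G(t,\cdot)$ has discrete fibers in $U$.

It is also open on $U$. To see this, take $x\in U$ and an arbitrarily small closed ball $K\subset U$ around $x$ with $G(t,x)\notin G(t,\partial K)$. If $b$ is close to $G(t,x)$, the minimum of $\|G(t,\cdot)-b\|$ over $K$ is attained in the interior. Since (c) fails, this minimum is zero, so $b\in G(t,K)$.

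Thus $h$ is open and has discrete fibers on $U$, and its local indices are nonzero and of one sign. The point $F^{-1}(b_0)$ has at least two preimages, so $|\deg(h,U,F^{-1}(b_0))|\ge2$. But the straight homotopy from $h$ to the identity shows that this degree is $1$. This contradiction proves (c). ∎

## 4. Application to the smoothing merit function

Let $F$ be as in Theorem 3.2, and let $0$ be an interior point of $\Omega$. Fix $\delta>0$ such that (1) has its solution in the interior of $\Omega$ whenever $\|b\|\le2\delta$. The unsmoothed merit function $f_b=\frac12\|F-b\|^2$ satisfies

$$\|\nabla f_b(x)\|\ge\|F(x)-b\|/\operatorname{Lip}(F^{-1})$$

wherever $F$ is differentiable. A small gradient therefore certifies a small residual. The next result shows that Clarke-consistent smoothing always destroys this certificate.

**Theorem 4.1** Let $G$ be a Clarke-consistent smoothing function of $F$.

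(i) There are a vector $b$ with $\|b\|=\delta$ and sequences $t_k\downarrow0$, $x_k\to0$ such that

$$\nabla_x\Psi_b(t_k,x_k)\to0,\qquad \|F(x_k)-b\|\to\delta.$$

(ii) Assume also that $G$ is $C^1$ in $(t,x)$ for $t>0$. For every small $t>0$ there are an interior point $x$ of $\Omega$ and a vector $b$ with $\|b\|\le2\delta$ such that

$$\|\nabla\Psi_b(t,x)\|\le\frac t\delta\,\|\Phi_b(t,x)\|.\tag{13}$$

Proof. Theorem 3.2(a) gives points $x_t\to0$ and unit vectors $\nu_t$ with $\partial_xG(t,x_t)^T\nu_t=0$. Note that $G(t,x_t)\to0$.

(i) Choose $t_k\downarrow0$ with $\nu_{t_k}\to\nu$, and put $x_k=x_{t_k}$ and $b=\delta\nu$. The Jacobians are bounded by (3), so

$$\nabla_x\Psi_b(t_k,x_k)=\partial_xG(t_k,x_k)^T\big(G(t_k,x_k)+\delta(\nu_{t_k}-\nu)\big)\to0.$$

(ii) Choose the sign of $\nu_t$ so that $a=\nu_t^T\partial_tG(t,x_t)\ge0$. Put $\lambda=\min\{\delta,t/a\}$, where $t/0=+\infty$, and let $b=G(t,x_t)+\lambda\nu_t$. Then

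$$\nabla\Psi_b(t,x_t)=(t-\lambda a,\;0).$$

If $\lambda<\delta$, this gradient vanishes. If $\lambda=\delta$, its norm is at most $t$, while $\|\Phi_b(t,x_t)\|\ge\delta$. ∎

Condition (3) cannot be omitted. Nor can it be replaced by the pointwise Jacobian consistency of Chen, Qi and Sun [4], in which the point is held fixed as $t\downarrow0$.

**Proposition 4.1** $F_0$ has a regular smoothing function $G$ with the following properties.

(i) For each fixed $x$, we have $\partial_xG(t,x)\in\partial F_0(x)$ for all small $t>0$.

(ii) There is $c>0$ such that $\|\nabla\Psi_b(t,x)\|\ge c\|\Phi_b(t,x)\|$ for all $t>0$ and all $x,b$.

Proof. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that is zero near $0$, equals one on $[1,\infty)$, and satisfies

$$|\rho\chi'(\rho)|\,\max_s\big|\ln(\mu(s)/\mu(1))\big|\le\tfrac12.$$

This is possible because $\int_0^1d\rho/\rho=\infty$. With $\chi=\chi(\|x\|/t)$, put

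$$m=\mu(1)\big(\mu(s)/\mu(1)\big)^{\chi},\qquad G(t,x)=m\,R(\chi\tau(s))\,Dx.$$

This map equals $F_0(x)$ for $\|x\|\ge t$, and it equals $\mu(1)Dx=F_0'(e_3)x$ near $x=0$. This proves (i).

Since $G(t,x)=tG(1,x/t)$, the smoothing is regular and its first derivatives are bounded. The computation leading to (6) gives

$$\det\partial_xG=-12m^3(1+x^T\nabla_x\ln m)\le-6\min_s\mu(s)^3.$$

Hence $\Phi_b'$ has a uniformly bounded inverse, which proves (ii). ∎

## 5. Final remarks

For a strongly regular semismooth equation in three or more variables, Clarke consistency can be incompatible with nonsingularity and with injectivity of the smoothing. By (11), this persists under small Lipschitz perturbations. An extension of the SSPG analysis that bounds residuals by gradients for all strongly regular equations, uniformly in $b$, must therefore give up (3). Proposition 4.1 shows that giving it up works for $F_0$.

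The results have several limits. The bad right-hand sides depend on $G$ and, except in Theorem 4.1(i), on $t$. We do not claim that the SSPG iterates approach the bad points from a prescribed start. Condition (3) concerns the whole Jacobian, and our proof does not cover consistency imposed row by row. We do not know whether a planar example exists, or whether the alternative of a nonisolated solution can be removed from Theorem 3.2(c).
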